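# An Optimal Streaming Sketch for Ridge Regression in Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately ridge regression can be solved in one pass over randomly ordered data. For $n$ normalized points with $d$ features and condition number $\kappa$, a deterministic algorithm storing three vectors returns coefficients within $O(\kappa^{3/2}\sqrt{\log(n/\kappa)}/n)$ of the exact solution, in root mean square. In the same space, the Frequent Directions guarantee does not improve with $n$, one epoch of SGD gives $n^{-1/2}$, and the best earlier bounds for i.i.d. data give $n^{-3/4}$. With $O(d\ell)$ space we reduce the error to $O(\kappa^2\log n/(n\sqrt{\kappa+\ell}))$. A lower bound for all streaming algorithms shows that this trade-off is optimal up to logarithms. When $\kappa\ge\log(nd)$, the first bound is optimal up to a constant. The three-vector algorithm extends to every sum of smooth, strongly convex functions, where one epoch gives optimization error $O(\log n/n^2)$.

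## 1 INTRODUCTION

The input to ridge regression is a list of $n$ pairs $(a_i,b_i)\in\mathbb R^d\times\mathbb R$, which form a matrix $A$ and a vector $b$. For a parameter $\gamma>0$, the solution is
$$x_\gamma=\arg\min_x\ \|Ax-b\|^2+\gamma\|x\|^2=(A^\top A+\gamma I)^{-1}A^\top b .$$
We rescale the data so that
$$\|a_i\|\le 1,\qquad \|b\|^2\le n,\qquad \gamma\le n, \tag{1}$$
and call $\kappa=1+n/\gamma$ the condition number.

Accumulating $A^\top A$ gives $x_\gamma$ exactly, at a cost of $d^2$ words. Shi and Phillips (2021) asked how small the *coefficient error* $\|\hat x-x_\gamma\|$ can be in one pass with $o(d^2)$ space. Their bound holds for every order of the rows, although the rows in all their experiments are i.i.d. or randomly drawn.

We study their question when the data set is arbitrary and its order is uniformly random. This includes i.i.d. data as a special case. The target is the solution for the data at hand, so the statistical error $n^{-1/2}$ is not a barrier.

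### 1.1 Previous Sketches

Shi and Phillips keep $A^\top b$ exactly and replace $A^\top A$ by an $\ell$-row Frequent Directions (FD) sketch (Liberty, 2013; Ghashami et al., 2016). Under (1) their error is at most $(\kappa/\ell)\|x_\gamma\|$, and it is smaller if the spectrum decays. For fixed $\kappa$ and $\ell$, this bound does not improve with $n$. Dickens (2020) obtains higher accuracy from additional passes.

Stochastic gradient methods use $O(d)$ space. One shuffled epoch of SGD gives coefficient error of order $n^{-1/2}$, up to logarithms (Shamir, 2016). No constant step size does better (Cha et al., 2023).

More is known for i.i.d. data. Under standard regularity conditions, the exact solution is a linear function of the gradient noise plus a remainder of order $1/n$. Averaged SGD has the same linear term (Polyak and Juditsky, 1992), and streaming SVRG matches its risk to leading order (Frostig et al., 2015). The remainder bound is $n^{-2/3}$ for averaged SGD (Moulines and Bach, 2011). It is $n^{-3/4}$ for ROOT-SGD (Li et al., 2022) and for Richardson–Romberg extrapolation (Sheshukova et al., 2024), whose authors report $3/4$ as the best known exponent for first-order methods. Renewable estimation (Luo and Song, 2020) tracks the exact solution closely, but stores a $d\times d$ matrix.

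Dagan et al. (2019) show that linear systems can need $\Omega(d^2)$ bits even in random order, and they suspect that good conditioning permits efficient one-pass algorithms. Sharan et al. (2019) prove memory–sample trade-offs for noiseless regression. Kacham and Woodruff (2024) exploit random order to find top eigenvectors.

### 1.2 Our Results

One shuffled pass achieves error about $1/n$. Each further factor of two in accuracy costs about four times the space, once the space exceeds $d\kappa$.

| Result | Space | Root mean square coefficient error |
|---|---|---|
| Shi and Phillips (any order) | $O(d\ell)$ words | $(\kappa/\ell)\lVert x_\gamma\rVert$ |
| Theorem 5 | $O(d)$ words | $O\big(\frac{\kappa^{3/2}}{n}\sqrt{\log\frac n\kappa}\big)$ |
| Theorems 5 and 6 | $O(d\ell)$ words | $O\big(\frac{\kappa^2}{n\sqrt{\kappa+\ell}}\log n\big)$ |
| Theorem 7 (every algorithm) | $d\ell$ bits | $\Omega\big(\frac{\kappa^2}{n\sqrt{\kappa+\ell}}\sqrt{\log\frac n{\kappa+\ell}}\big)$ |

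The lower bound applies whenever $n$ and $d$ exceed a constant multiple of $\kappa+\ell$.

Theorem 5 is a special case of Theorem 4, which covers all sums of smooth, strongly convex functions, including regularized logistic regression. That theorem has no dependence on $d$ and no assumption on higher derivatives. To our knowledge, it is the first one-pass, linear-space guarantee of order $n^{-1+o(1)}$ for the distance to the empirical minimizer, even for i.i.d. data.

Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants, $C$ is an absolute constant, and logarithms are natural.

## 2 RECURSIVE GRADIENT SUMS

Suppose functions $f_1,\dots,f_n$ arrive in a stream and we want to minimize their sum. We would like to know $\sum_{s\le t}\nabla f_s(x_t)$ at the current point $x_t$, but the earlier functions are gone. ROOT-SGD (Li et al., 2022) uses the newest function as a proxy for all of them:
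$$g_t=g_{t-1}+t\nabla f_t(x_t)-(t-1)\nabla f_t(x_{t-1}). \tag{2}$$
This recursion is closely related to SARAH (Nguyen et al., 2017) and STORM (Cutkosky and Orabona, 2019). We use it unchanged.

### 2.1 Gradient Sums and Ridge Regression

Write $x_t$ as the average of points $y_1,\dots,y_t$. For quadratic $f_t$, recursion (2) becomes $g_t=\sum_{s\le t}\nabla f_s(y_s)$, as in the gradient transport of Arnold et al. (2019).

The following heuristic explains our step sizes. Take $y_{t+1}=x_t-\eta_tg_t$, and treat $\kappa$ and the noise level as constants. The steps keep $\|g_t\|^2$ near $1/\eta_t$, and they add variance about $\sum_t\eta_t$ to the estimate (2). A constant step size balances these terms at $\sqrt n$. Taking the square root and dividing by $n$ gives error $n^{-3/4}$.

However, $g_t$ only needs to be small at the end. We therefore let the step size fall until the middle of the stream and then *rise again*:
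$$\eta_t\ \propto\ 1/\min(t,n-t).$$
The final $g_t$ now has constant size, while $\sum_t\eta_t=O(\log n)$.

In a shuffled stream, the newest function is a biased proxy for the earlier ones. Lemma 1 removes this bias exactly by comparing $g_t$ with the functions that have *not yet arrived*.

## 3 ALGORITHMS AND ANALYSIS

Let $f_1,\dots,f_n$ be a fixed collection of $L$-smooth, $\mu$-strongly convex functions, listed in uniformly random order. Let $x_*$ minimize their sum, and put
$$\kappa=L/\mu,\qquad \xi_t=\nabla f_t(x_*),\qquad \sigma^2=\frac1n\sum_t\|\xi_t\|^2,$$
$$t_0=\lceil200\kappa\rceil,\qquad m=n-t_0,\qquad \tau_t=\min(t,n-t).$$
Assume $n\ge4t_0$. Our bounds are stated in terms of
$$\Delta=L^2\|x_*\|^2+\kappa\sigma^2\log(n/\kappa).$$

> **Algorithm 1: General one-pass minimization**
>
> 1. Set $x_0=g_0=0$.
> 2. For $t=0,\dots,m-1$:
>    - If $t<t_0$, set $y_{t+1}=-g_t/(4L)$.
>    - Otherwise, set $y_{t+1}=x_t-\eta_tg_t$ with $\eta_t=12/(\mu\tau_t)$.
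>    - Set $x_{t+1}=(tx_t+y_{t+1})/(t+1)$.
>    - Read $f_{t+1}$ and compute $g_{t+1}$ by (2).
> 3. Return $\hat x=x_m$.

The first $t_0$ steps form an anchored iteration in the style of Halpern (1967); see Cai et al. (2022) for variance-reduced versions. The last $t_0$ functions are not used. Our analysis allows any deterministic step sizes with $12\le\eta_t\mu\tau_t\le48$.

**Coefficient error bound.** Let $\mathbb E_t$ denote expectation given the first $t$ items. Note that $x_t$ depends only on the first $t-1$ items. The structural lemma below builds on the martingale for sampling without replacement used by Serfling (1974).

**Lemma 1.** *Suppose each item carries a map $\mathbb R^d\to\mathbb R^d$. Let $h_t$ be the map in position $t$, and let $\bar h_t=\frac1{n-t}\sum_{s>t}h_s$. Define*
$$q_t=th_t(x_t)-(t-1)h_t(x_{t-1}),\qquad \zeta_t=q_t+\frac t{n-t}h_t(x_t),$$
$$\Phi_t=\sum_{s\le t}q_s-t\bar h_t(x_t).$$
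*Then $\Phi_t-\Phi_{t-1}=\zeta_t-\mathbb E_{t-1}\zeta_t$ for $1\le t\le m$.*

*Proof.* Since $\mathbb E_{t-1}h_t=\bar h_{t-1}$,
$$\Phi_t-\Phi_{t-1}=q_t-\mathbb E_{t-1}q_t+t(\bar h_{t-1}-\bar h_t)(x_t).$$
Now substitute $\bar h_{t-1}-\bar h_t=(h_t-\bar h_{t-1})/(n-t)$. ∎

We apply the lemma to $h_t(x)=\nabla f_t(x)-\xi_t$. Write
$$S_t=\sum_{s\le t}\xi_s,\qquad e_t=x_t-x_*,\qquad w_t=y_t-x_*=te_t-(t-1)e_{t-1},$$
and put $G_t=\mathbb E\|g_t\|^2$ and $\varphi_t=\mathbb E\|\Phi_t\|^2$. Recursion (2) gives $g_t=S_t+\sum_{s\le t}q_s$. Hence
$$t\bar h_t(x_t)=g_t-S_t-\Phi_t,\qquad \varphi_t\le\varphi_{t-1}+\mathbb E\|\zeta_t\|^2. \tag{3}$$
The $\xi_t$ sum to zero, so
$$\mathbb E_t\xi_{t+1}=-\frac{S_t}{n-t},\qquad \mathbb E\|S_t\|^2=\frac{t(n-t)}{n-1}\sigma^2\le\sigma^2\tau_t. \tag{4}$$
We also use the standard co-coercivity inequality for smooth convex functions:
$$\|h_t(x)-h_t(x')\|^2\le L\langle x-x',h_t(x)-h_t(x')\rangle. \tag{5}$$

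**Lemma 2.** *For $t\le t_0$, we have $G_t+\varphi_t\lesssim\Delta$.*

*Proof.* Any four vectors satisfy
$$\langle tu-(t-1)u',\,tv-(t-1)v'\rangle=t(t-1)\langle u-u',v-v'\rangle+t\langle u,v\rangle-(t-1)\langle u',v'\rangle .$$
Let $\psi_t(x)=L\langle x-x_*,h_t(x)\rangle-\|h_t(x)\|^2$, which is nonnegative by (5). The identity and (5) give
$$L\langle w_t,q_t\rangle-\|q_t\|^2\ge t\psi_t(x_t)-(t-1)\psi_t(x_{t-1}),$$
$$\|q_t\|^2\ge t\|h_t(x_t)\|^2-(t-1)\|h_t(x_{t-1})\|^2 .$$
The point $x_{t-1}$ depends only on the first $t-2$ items. Given those, $f_{t-1}$ and $f_t$ have the same law, so both right sides telescope in expectation. With $R_t=\sum_{s\le t}\mathbb E\|q_s\|^2$, we obtain
$$R_t\le L\sum_{s\le t}\mathbb E\langle w_s,q_s\rangle,\qquad t\,\mathbb E\|h_t(x_t)\|^2\le R_t. \tag{6}$$

Put $\eta=1/(4L)$, $u_t=-x_*-\eta g_t$, and $\rho^2=\max_{0\le t\le t_0}\mathbb E\|u_t\|^2$. For $1\le s\le t_0$ we have $w_s=u_{s-1}$ and $u_s=u_{s-1}-\eta(\xi_s+q_s)$. By (4) and $n-s+1\ge t_0$,
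$$|\mathbb E\langle w_s,\xi_s\rangle|\le\rho\sigma/\sqrt{t_0}.$$
Expand $\|u_s\|^2$, sum over $s\le t$, and use (6):
$$\mathbb E\|u_t\|^2+\frac{3R_t}{8L^2}\le\|x_*\|^2+2\eta^2t_0\sigma^2+2\eta\rho\sigma\sqrt{t_0}\le\|x_*\|^2+4\eta^2t_0\sigma^2+\frac{\rho^2}2 .$$
Maximizing over $t$ gives $L^2\rho^2\lesssim\Delta$. It follows that $R_{t_0}\lesssim\Delta$ and $G_t\lesssim\Delta$. Finally, (3) and (6) give
$$\varphi_t\le2R_{t_0}+2\sum_{s\le t_0}\frac{sR_{t_0}}{(n-s)^2}\le4R_{t_0}.\qquad∎$$

**Lemma 3.** *For $t_0\le t\le m$, we have $\varphi_t\lesssim\Delta$ and*
$$G_t+\mu^2t^2\,\mathbb E\|e_t\|^2\lesssim\sigma^2\tau_t+\Delta .$$

*Proof.* Let $W_t=G_t+\varphi_t+\sigma^2\tau_t$. Strong convexity gives $\mu\|e_t\|\le\|\bar h_t(x_t)\|$. By (5),
$$\mathbb E_t\|h_{t+1}(x_t)\|^2\le L\langle e_t,\bar h_t(x_t)\rangle\le\kappa\|\bar h_t(x_t)\|^2.$$
With (3) and (4), this yields
$$\mathbb E\|\bar h_t(x_t)\|^2\le\frac{3W_t}{t^2},\qquad \mathbb E\|h_{t+1}(x_t)\|^2\le\frac{3\kappa W_t}{t^2}. \tag{7}$$

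Fix $t_0\le t<m$, and abbreviate $\tau=\tau_t$ and $\eta=\eta_t$. Then $\eta L\le48\kappa/\tau\le1/4$. Write $g_{t+1}=g_t+p+u$, where
$$p=(t+1)\big(h_{t+1}(x_{t+1})-h_{t+1}(x_t)\big),\qquad u=\nabla f_{t+1}(x_t).$$

*The recursion for $G_t$.* We have $(t+1)(x_{t+1}-x_t)=-\eta g_t$. Using strong convexity once and (5) once,
$$2\,\mathbb E_t\langle g_t,p\rangle\le-\eta\mu\|g_t\|^2-\frac{\mathbb E_t\|p\|^2}{\eta L}.$$
Since $\mathbb E_tu=\bar h_t(x_t)-S_t/(n-t)$, bounds (4) and (7) give
$$2\,\mathbb E\langle g_t,u\rangle\le\frac{G_t}\tau+\tau\,\mathbb E\|\mathbb E_tu\|^2\le\frac{G_t+6W_t}\tau+2\sigma^2,$$
$$2\,\mathbb E\|u\|^2\le4\sigma^2+\frac{12\kappa W_t}{\tau^2}\le4\sigma^2+\frac{W_t}\tau .$$
Now expand $\|g_{t+1}\|^2$. Use $\|p+u\|^2\le2\|p\|^2+2\|u\|^2$, together with $\eta\mu\ge12/\tau$ and $\frac1{\eta L}-2\ge\frac\tau{96\kappa}$. The result is
$$G_{t+1}+\frac{\tau}{96\kappa}\mathbb E\|p\|^2\le\Big(1-\frac4\tau\Big)G_t+\frac{7\varphi_t}\tau+13\sigma^2. \tag{8}$$

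*The recursion for $\varphi_t$.* Direct substitution gives
$$\zeta_{t+1}=\frac{n-t}{n-t-1}\Big(p+\frac n{n-t}h_{t+1}(x_t)\Big).$$
The square of the first factor is at most $2$, and $\frac n{t(n-t)}\le\frac2\tau$. By (3) and (7),
$$\varphi_{t+1}\le\varphi_t+4\,\mathbb E\|p\|^2+\frac{48\kappa W_t}{\tau^2}. \tag{9}$$

*Combining the recursions.* Let $\Psi_t=\varphi_t+768\kappa G_t/\tau_t$. Add $768\kappa/\tau_{t+1}$ times (8) to (9). Since $|\tau_{t+1}-\tau|\le1$, the term in $p$ on the left absorbs the one on the right. Also,
$$\frac{1-4/\tau}{\tau_{t+1}}\le\frac1\tau-\frac3{\tau^2},$$
and the negative term absorbs $48\kappa G_t/\tau^2$. Therefore
$$\Psi_{t+1}\le\Big(1+\frac{C\kappa}{\tau_t^2}\Big)\Psi_t+\frac{C\kappa\sigma^2}{\tau_t}. \tag{10}$$
Over $t_0\le t\le m$, we have $\sum\kappa/\tau_t^2\le1$ and $\sum1/\tau_t\le2\log(n/\kappa)$. Lemma 2 gives $\Psi_{t_0}\lesssim\Delta$. Thus $\varphi_t\le\Psi_t\lesssim\Delta$ throughout.

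Choose $M\lesssim\Delta$ with $M\ge G_{t_0}$ and $M\ge2\max_t\varphi_t$. If $G_t\le5\sigma^2\tau_t+M$, then (8) gives
$$G_{t+1}\le5\sigma^2\tau_t-7\sigma^2+M\le5\sigma^2\tau_{t+1}+M.$$
By induction, $W_t\lesssim\sigma^2\tau_t+\Delta$. The bound on $e_t$ follows from (7). ∎

**Theorem 4.** *Algorithm 1 stores three vectors, evaluates at most two gradients per function, and satisfies*
$$\mathbb E\|\hat x-x_*\|^2\lesssim\frac{L^2\|x_*\|^2+\kappa\sigma^2\log(n/\kappa)}{\mu^2n^2}.$$
*The expected optimization error of $\frac1n\sum_tf_t$ is at most $\frac L2\,\mathbb E\|\hat x-x_*\|^2$.*

*Proof.* Apply Lemma 3 at $t=m$, where $\tau_m=t_0\lesssim\kappa$ and $m\ge3n/4$. The last statement follows from smoothness. ∎

### 3.1 Using Three Vectors

For ridge regression, take
$$f_t(x)=\tfrac12(a_t^\top x-b_t)^2+\tfrac\mu2\|x\|^2,\qquad \mu=\gamma/n,\qquad L=1+\mu.$$
The two definitions of $\kappa$ then agree, and $1/\mu\le\kappa$. Update (2) becomes
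$$g_t=g_{t-1}+a_t(a_t^\top y_t-b_t)+\mu y_t .$$

**Theorem 5.** *Assume (1) and $n\ge4t_0$. Algorithm 1 uses $O(d)$ space and $O(nd)$ time, and*
$$\mathbb E\|\hat x-x_\gamma\|^2\lesssim\frac{\kappa^3\log(n/\kappa)}{n^2}.$$

*Proof.* Comparing the objective at $x_\gamma$ and at $0$ gives
$$\tfrac1n\|Ax_\gamma-b\|^2+\mu\|x_\gamma\|^2\le1.$$
Thus $\|x_\gamma\|^2\le\kappa$. The $\xi_t$ are the vectors $a_t(a_t^\top x_\gamma-b_t)$ minus their mean, so $\sigma^2\le1$. Since $L\le2$, we have $\Delta\lesssim\kappa\log(n/\kappa)$. Apply Theorem 4. ∎

### 3.2 Using a Covariance Sketch

With more space, we follow Shi and Phillips in sketching $A^\top A$ and keeping $c=A^\top b$ exactly. We add one step. Whatever the sketch discards at time $t$ is multiplied by the current point $y_t$ and moved to the right side of the normal equations.

> **Algorithm 2: Corrected sketch for ridge regression**
>
> 1. Run Algorithm 1 alongside the steps below, and accumulate $c=A^\top b$. Set $\hat K=0$ and $v=0$.
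> 2. For each of the first $\ell$ rows, add $a_ta_t^\top$ to $\hat K$. Let $V$ be an orthonormal basis for their span, and let $Q=I-VV^\top$. Write $N_t=Qa_ta_t^\top Q$.
> 3. For $\ell<t\le n-\ell$, add $a_ta_t^\top-N_t$ to $\hat K$, and add $N_ty_t$ to $v$.
> 4. For each of the last $\ell$ rows, add $a_ta_t^\top$ to $\hat K$.
> 5. Return the projection $\hat x$ of $(\hat K+\gamma I)^{-1}(c-v)$ onto the ball of radius $\sqrt\kappa$. If the matrix is singular, return $0$.

Step 3 only needs the matrix $Y=\sum_ta_t(a_t^\top V)$, because its total contribution to $\hat K$ is $YV^\top+VY^\top-VV^\top YV^\top$. The range of $\hat K$ lies in a stored subspace of dimension at most $3\ell$, so step 5 takes $O(d\ell^2)$ time.

**Theorem 6.** *Assume (1) and $256\kappa\log n\le\ell\le n/4$. Algorithm 2 uses $O(d\ell)$ space and $O(nd\ell)$ time, and*
$$\mathbb E\|\hat x-x_\gamma\|^2\lesssim\frac{\kappa^4\log^2n}{n^2\ell}.$$

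*Proof.* We use the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2). Suppose a finite family of positive semidefinite $k\times k$ matrices has mean $I$ and norms at most $B$. Then the average of $j$ members sampled without replacement has spectrum in $[1/2,2]$, except with probability $2ke^{-j/(8B)}$.

Put $\Sigma=A^\top A/n$ and $\delta=128\log n/\ell\le\mu/2$. Apply the bound to the matrices
$$(\Sigma+\delta I)^{-1/2}(a_ia_i^\top+\delta I)(\Sigma+\delta I)^{-1/2}$$
on the row space of $A$, with $k\le n$ and $B=2/\delta$. Let $\Sigma_T$ denote the average of $a_ia_i^\top$ over a set $T$. On an event $\mathcal E$ of probability at least $1-2n^{-6}$,
$$\tfrac12(\Sigma+\delta I)\preceq\Sigma_T+\delta I\preceq2(\Sigma+\delta I)$$
holds for the first $\ell$ rows and for every suffix with at least $\ell$ rows.

Since $Q$ annihilates the first $\ell$ rows, the left inequality gives $\|Q\Sigma Q\|\le\delta$. Let $\bar N_t=\frac1{n-t}\sum_{s>t}N_s$. The right inequality then gives $\|\bar N_t\|\le3\delta$ for $\ell\le t\le n-\ell$.

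From now on, sums run over $\ell<t\le n-\ell$. We have $\hat K=A^\top A-\sum N_t$. On $\mathcal E$, $\|\sum N_t\|\le n\delta\le\gamma/2$, so $\hat K+\gamma I\succeq\frac\gamma2I$. The normal equations give
$$(\hat K+\gamma I)^{-1}(c-v)-x_\gamma=-(\hat K+\gamma I)^{-1}\sum N_tw_t. \tag{11}$$

Condition on the first $\ell$ rows, which fixes $Q$. Lemma 1 then applies at times $t>\ell$ to the maps $x\mapsto N_t(x-x_\gamma)$. It gives
$$\sum N_tw_t=(n-\ell)\bar N_{n-\ell}e_{n-\ell}-\ell\bar N_\ell e_\ell+\sum(\zeta_t-\mathbb E_{t-1}\zeta_t),$$
where $\zeta_t=N_tw_t'$ and $w_t'=w_t+\frac t{n-t}e_t$. Since $N_t^2\preceq N_t$,
$$\mathbb E_{t-1}\|\zeta_t\|^2\le\|\bar N_{t-1}\|\,\|w_t'\|^2.$$

We have $\Delta\lesssim\ell\le\tau_t$ and $w_t=e_{t-1}-\eta_{t-1}g_{t-1}$. Lemma 3 therefore gives the unconditional bounds
$$\mathbb E\|te_t\|^2\lesssim\kappa^2\tau_t,\qquad \mathbb E\|w_t'\|^2\lesssim\kappa^2/\tau_t,$$
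and the first also holds at $t=\ell$.

Multiply the $t$-th martingale difference by the indicator of $\|\bar N_{t-1}\|\le3\delta$. This indicator is known at time $t-1$ and equals $1$ on $\mathcal E$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big\|\sum N_tw_t\Big\|^2\Big]\lesssim\delta^2\kappa^2\ell+\delta\kappa^2\log n\lesssim\frac{\kappa^2\log^2n}\ell .$$
By (11), multiplying by $4/\gamma^2\le4\kappa^2/n^2$ bounds the error on $\mathcal E$. The final projection cannot increase the error, because $\|x_\gamma\|^2\le\kappa$. The complement of $\mathcal E$ contributes at most $8\kappa n^{-6}$. ∎

## 4 LOWER BOUND

A streaming algorithm with $s$ bits has at most $2^s$ states after each row and computes its output from its final state. It may know the current position, use unlimited computation, and read a random string for free.

**Theorem 7.** *Let $\gamma\le n$, $\ell\ge1$, and $\min(n,d)\ge C(\kappa+\ell)$. For every one-pass algorithm with $d\ell$ bits, there is a data set satisfying (1) on which, in random order,*
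$$\mathbb E\|\hat x-x_\gamma\|^2\gtrsim\frac{\kappa^4}{n^2(\kappa+\ell)}\log\frac n{\kappa+\ell}.$$

The solution is a combination of the rows, weighted by their final residuals. Later labels change the residuals of rows that the algorithm has already had to forget. We show that each doubling of the stream length costs the same amount of squared error.

*Proof.* **The instance.** Let $r=\lceil64(\kappa+\ell)\rceil$ and $D=d-r$. Taking $C$ large ensures that $D\ge d/2$ and that $n/r$ and $D/r$ are large.

Draw $\theta_1,\dots,\theta_r$ independently and uniformly from $[0,1]$. Independently for each row $s$, draw:

- a uniform class $j_s\in\{1,\dots,r\}$, with indicator vector $u_s\in\mathbb R^r$;
- a uniform sign vector $z_s\in\{\pm D^{-1/2}\}^D$;
- a label $b_s\sim\mathrm{Bernoulli}(\theta_{j_s})$.

Set $a_s=(u_s,z_s)/\sqrt2$. The rows are exchangeable, so it suffices to bound the error averaged over this distribution. We may also fix the algorithm's random string.

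Multiplying all rows by $\sqrt2$ and doubling $\gamma$ only rescales the solution by $1/\sqrt2$. We therefore work with $A=[\,U\ \ Z\,]$, whose rows are $(u_s,z_s)$, and with $2n/\kappa\le\gamma\le4n/\kappa$.

**Reduction to a linear statistic.** Let $\beta$ be the last $D$ coordinates of the solution, and let $n_j$ be the size of class $j$. Define
$$\alpha_j=\frac{\sum_{s:j_s=j}b_s}{n_j+\gamma},\qquad v=\sum_sz_s(b_s-\alpha_{j_s}),\qquad J=Z^\top U(U^\top U+\gamma I)^{-1}U^\top Z .$$
Eliminating the first $r$ coordinates from the normal equations gives
$$(Z^\top Z-J+\gamma I)\beta=v .$$
Since $J\preceq Z^\top Z$, we have $\|\beta\|\le\|v\|/\gamma$. The equation also shows that $\beta$ lies in the range of $Z^\top$.

We use two standard facts about a $p\times q$ matrix with $p\ge q$ (Vershynin, 2018, Theorems 4.6.1 and 4.4.5). Each holds with probability at least $1-2e^{-y^2}$, for every $y\ge0$.

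- If its entries are independent signs, its singular values lie in $\sqrt p\pm C(\sqrt q+y)$.
- If its entries are independent, centered and $O(1)$-subgaussian, its norm is at most $C(\sqrt p+y)$.

Put $\nu=\max(1,n/D)$, and let $\epsilon$ be the largest distance from $\nu$ to a nonzero eigenvalue of $Z^\top Z$. The first fact gives $\mathbb E\epsilon^4\lesssim(n/D)^2$. Given the classes, the second applies to $\sqrt D\,Z^\top U(U^\top U+\gamma I)^{-1/2}$ and gives $\mathbb E\|J\|^4\lesssim1$.

The weights $b_s-\alpha_{j_s}$ lie in $[-1,1]$ and are independent of $Z$, so $\mathbb E\|v\|^4\le3n^2$. By Cauchy–Schwarz,
$$\mathbb E\|v-(\gamma+\nu)\beta\|^2\le\frac{\mathbb E[(\epsilon+\|J\|)^2\|v\|^2]}{\gamma^2}\lesssim\kappa^2\Big(\frac1D+\frac1n\Big). \tag{12}$$

We will show that every function $\hat v$ of the final state satisfies
$$\mathbb E\|\hat v-v\|^2\gtrsim\frac{\kappa^2}r\log\frac nr. \tag{13}$$
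To deduce the theorem, take $\hat v=(\gamma+\nu)\hat\beta$, where $\hat\beta$ is the algorithm's estimate of $\beta$. For large $C$, the error (12) is a small fraction of (13). Dividing by $(\gamma+\nu)^2\le(5n/\kappa)^2$ then gives the claim.

**Errors from different blocks add.** For $t=64r,128r,\dots$ up to $n/2$, call $(t/2,t]$ a block. The number of blocks is $\gtrsim\log(n/r)$. Together with an initial and a final interval, they partition the stream.

Let $Y$ list all classes and labels, and let $\Pi$ list the states at the ends of these intervals. Given $Y$, a value of $\Pi$ imposes one separate constraint on the signs in each interval: they must carry its starting state to its ending state. Thus, given $(Y,\Pi)$, the signs in different intervals are independent. Their law within an interval depends only on its two states and its own classes and labels.

Put $\tilde z_s=z_s-\mathbb E[z_s\mid Y,\Pi]$. Both $\hat v$ and $\alpha$ are determined by $(Y,\Pi)$, so
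$$\mathbb E\|\hat v-v\|^2\ge\sum_{\text{blocks }B}\mathbb E\Big\|\sum_{s\in B}\tilde z_s(b_s-\alpha_{j_s})\Big\|^2. \tag{14}$$
It remains to show that each term is $\gtrsim\kappa^2/r$.

**The final weights are still uncertain.** Fix a block $B=(t/2,t]$. Let $\mathcal G$ consist of all $n$ classes, together with the signs and labels up to time $t$. It determines $\tilde z_s$ and $b_s$ for $s\in B$. Given $\mathcal G$, the $\alpha_j$ are independent. The term for $B$ in (14) is therefore at least
$$\mathbb E\sum_j\operatorname{Var}(\alpha_j\mid\mathcal G)\,\Big\|\sum_{s\in B:\,j_s=j}\tilde z_s\Big\|^2. \tag{15}$$

Call class $j$ *good* if:

1. it occurs at least $t/(4r)$ times in $B$;
2. it occurs at most $2t/r$ times up to time $t$;
3. it occurs between $n/(4r)$ and $2n/r$ times after time $t$;
4. $\mathbb E[\theta_j\mid\mathcal G]\in[1/4,3/4]$.

By Chebyshev's inequality, the first three conditions fail with total probability at most $13r/t<1/4$.

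Suppose class $j$ has $k$ labels up to time $t$, of which $i$ equal $1$. Then $i$ is uniform on $\{0,\dots,k\}$. The posterior of $\theta_j$ is $\mathrm{Beta}(i+1,k-i+1)$, with mean $\bar\theta=\frac{i+1}{k+2}$ and variance $\frac{\bar\theta(1-\bar\theta)}{k+3}$. Condition 4 thus holds with probability at least $1/2$, and each class is good with probability at least $1/4$.

For a good class, $\operatorname{Var}(\theta_j\mid\mathcal G)\ge r/(16t)$ and $n_j+\gamma\le8n/\kappa$. Conditioning further on $\theta_j$, the law of total variance gives
$$\operatorname{Var}(\alpha_j\mid\mathcal G)\ge\Big(\frac{n/(4r)}{8n/\kappa}\Big)^2\frac r{16t}\gtrsim\frac{\kappa^2}{rt}. \tag{16}$$

**The state forgets most of the signs.** Condition on $Y$, which determines the good classes, and on the state at the start of $B$. For each good class and each of the $D$ coordinates, sum that class's signs in $B$ and normalize the sum to variance $1$. Collect these independent variables in a vector $X$. Then $\mathbb Ee^{\langle h,X\rangle}\le e^{\|h\|^2/2}$ for every $h$.

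Let $\omega$ be a state at the end of $B$, with probability $p_\omega>0$, and take $h=\mathbb E[X\mid\omega]$. We use a standard entropy argument (see Russo and Zou, 2016). By Jensen's inequality,
$$e^{\|h\|^2}\le\mathbb E[e^{\langle h,X\rangle}\mid\omega]\le e^{\|h\|^2/2}/p_\omega .$$
So $\|h\|^2\le2\log(1/p_\omega)$, whose average over $\omega$ is at most $2d\ell$.

Now remove the conditioning. The expected length of $X$ is at least $Dr/4$, so
$$\mathbb E\big\|X-\mathbb E[X\mid Y,\Pi]\big\|^2\ge Dr/4-2d\ell\ge Dr/8 .$$
Undoing the normalization and using condition 1,
$$\mathbb E\sum_{j\text{ good}}\Big\|\sum_{s\in B:\,j_s=j}\tilde z_s\Big\|^2\ge\frac t{4rD}\cdot\frac{Dr}8=\frac t{32}.$$
Together with (16), this shows that (15) is $\gtrsim\kappa^2/r$. Summing over the blocks proves (13). ∎

**Interpretation of bounds.** Theorems 5 and 6 count words of exact arithmetic, while Theorem 7 counts bits. Proposition 10 shows that $O(d\log(nd))$ bits suffice for Theorem 5.

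Suppose $\kappa\ge\log(nd)$, and $n/\kappa$ and $d/\kappa$ exceed a large constant. Then, for every memory budget from $Cd\log(nd)$ to $Cd\kappa$ bits, the optimal worst-case mean squared error is
$$\Theta\big(\kappa^3\log(n/\kappa)/n^2\big).$$
Both the power of $\kappa$ and the logarithm are necessary. For larger budgets, Theorems 6 and 7 differ by the word size in space and by at most $O(\log n)$ in root mean square error.

## 5 CONCLUSION & DISCUSSION

In a shuffled stream, space $d\ell$ buys coefficient error $\kappa^2/(n\sqrt{\kappa+\ell})$, up to logarithms, and no algorithm does better. The factor $1/n$ already comes from three vectors and a step size that rises toward the end of the pass. The same method reduces the single-epoch optimization error for smooth, strongly convex sums from order $1/n$ to order $\log n/n^2$. We have not optimized the constants or evaluated the algorithms experimentally.

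**Discussion relating to FD.** The FD sketch retains several advantages. It tolerates any order, can be merged across machines, and allows $\gamma$ to be chosen after the pass. Its bound is also relative to $\|x_\gamma\|$ and benefits from spectral decay. Our algorithms need random order, a bound on the row norms, and the value of $\gamma/n$ in advance. In return, their error vanishes at the optimal rate as the stream grows.

## Supplementary Materials

## A OTHER MODELS

For i.i.d. data, only the population objective needs to be strongly convex. The next result therefore also covers least squares without a ridge term.

**Proposition 8.** *Let the $f_t$ be i.i.d., convex and $L$-smooth. Suppose $F=\mathbb Ef_t$ is $\mu$-strongly convex with minimizer $x_*$, and $\sigma^2=\mathbb E\|\nabla f_t(x_*)\|^2<\infty$. For $n\ge4t_0$, Algorithm 1 satisfies*
$$\mathbb E\Big\|\nabla F(\hat x)+\frac1n\sum_{t=1}^n\nabla f_t(x_*)\Big\|^2\lesssim\frac\Delta{n^2}.$$

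*Proof.* Replace $\bar h_t$ by $\nabla F$ and $\zeta_t$ by $q_t$. Then (3) holds, $\mathbb E_t\xi_{t+1}=0$, and $\mathbb E\|S_t\|^2=t\sigma^2$. The proof of Lemma 2 applies with its bias terms removed.

In Lemma 3, strong convexity is used only for the conditional mean $\bar h_t$. Both bounds in (7) now hold with $\tau_t^2$ in place of $t^2$, which is all that (8) requires. Since $\zeta_{t+1}=p+h_{t+1}(x_t)$, inequality (9) also holds. Hence $G_m+\varphi_m\lesssim\Delta$.

Finally, $m\nabla F(x_m)+S_m=g_m-\Phi_m$, and $\mathbb E\|S_m/m-S_n/n\|^2=\sigma^2t_0/(mn)$. ∎

**Proposition 9.** *If $L$ and $\mu$ are known but $n\ge4t_0$ is not, the error bound of Theorem 4 can be achieved with $O(d\log n)$ words.*

*Proof.* We run Algorithm 1 for all horizons $N\ge4t_0$ at once. At a time $t_0\le t<N-t_0$, let $j$ be the largest integer with $\lfloor N/2^j\rfloor\ge\lfloor t/2^j\rfloor+2$. Then $2^j<N-t<2^{j+2}$. So the step size $\eta_t=12/(\mu\min(t,2^j))$ lies in the allowed range.

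The index $j$ is nonincreasing in $t$. Hence all step sizes up to time $t$ are determined by the pair $(j,\lfloor N/2^j\rfloor)$. Given $t$ and $j$, the second entry has at most four values. All horizons with $2^j\ge t$ have used identical steps. Thus the active runs occupy only $O(\log t)$ distinct states, which we copy when their step sizes diverge.

Keep the two most recent outputs for horizons divisible by $t_0$. When the stream ends, return the output for $N=t_0\lfloor n/t_0\rfloor$.

Given the set of the first $N$ functions, Theorem 4 applies with their minimizer $x_*'$ and their parameter $\Delta'$. Since $\sum_{s\le N}h_s(x_*')=-S_N$, strong convexity and (5) give
$$\|x_*'-x_*\|\le\frac{\|S_N\|}{\mu N},\qquad \frac1N\sum_{s\le N}\|h_s(x_*')\|^2\le\frac{\kappa\|S_N\|^2}{N^2}.$$
By (4), $\mathbb E\|S_N\|^2\le t_0\sigma^2$. Therefore $\mathbb E\Delta'\lesssim\Delta$ and $\mathbb E\|x_*'-x_*\|^2\lesssim\Delta/(\mu n)^2$. ∎

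**Proposition 10.** *The error bound of Theorem 5 can be achieved with $O(d\log(nd))$ bits of state.*

*Proof.* After each row, round $x_t$ and $g_t$ to a grid of width $n^{-C}/\sqrt d$. For ridge regression the update is affine in $(x_t,g_t)$. The rounded trajectory is therefore the exact one plus a sum of propagated rounding errors. Each such error evolves as a run with all labels equal to zero.

Before time $t_0$, such a run multiplies $g_t$ by the contractions $I-\nabla^2f_{t+1}/(4L)$ and updates $x_t$ by averaging. From time $t_0$ on, define its $\Phi_t$ by (3) with $S_t=0$. Then (10) holds with $\sigma=0$, conditionally on the history at the time of the error. So the mean square of each error grows by at most a fixed polynomial in $n$, and their total is negligible for large $C$.

By Lemmas 2 and 3, all iterates have polynomially bounded second moments. Abort and return $0$ if a stored vector has norm above $n^C$. By Markov's inequality, this has probability at most $n^{-3}$ for large $C$. Since $\|x_\gamma\|^2\le\kappa$, aborting adds at most $\kappa n^{-3}$ to the mean squared error. Each stored coordinate now takes $O(\log(nd))$ bits. ∎
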